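\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{counterexample}{Counterexample}[section]
\newcommand{\bl}{\boldsymbol{\lambda}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\dom}{\trianglerighteq}

\begin{document}
\title{A short proof of ordering results for extremes from dependent multiple-outlier scale models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:}
Das and Kayal stated sufficient conditions for the usual stochastic, reversed hazard rate and hazard rate orders between the extremes of two multiple-outlier scale samples with Archimedean dependence. We derive these comparisons from one inequality between two chords, without Schur-convexity. For the usual stochastic order, nothing is differentiated. The usual stochastic and reversed hazard rate results are obtained in full, with weaker restrictions on the group sizes. The hazard rate result is obtained whenever the larger sample has at least three members. In the remaining case it is false as stated: we give a counterexample, and a condition on the generator under which it holds.

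\section{Introduction}

A series system fails at the smallest of its component lifetimes, $X_{1:n}$, and a parallel system at the largest, $X_{n:n}$. In a multiple-outlier model the components form two groups, with a common distribution inside each group. One asks how the system lifetime responds when the groups become less alike or change in size. For independent components, \cite{ZB} treated exponential lifetimes and \cite{KT} treated scale families. \cite{BT} let the group sizes differ between the two systems, and \cite{T17} did so for scale families. Dependent multiple-outlier models appear in \cite{NTA}. For scaled variables with Archimedean dependence, \cite{LFL} obtained the usual stochastic order between extremes, and \cite{LL} the hazard rate order between minima.

\cite{DK}, cited below as DK, combined these features. For $i=1,2$, a sample $X_1,\dots,X_n$ has $n_i$ members with distribution function $F_i(\lambda_i x)$, and a sample $Y_1,\dots,Y_{n^*}$ has $n_i^*$ members with distribution function $F_i(\mu_i x)$. For a pair $\ba=(a_1,a_2)$, write
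\[
[\ba]=(\underbrace{a_1,\dots,a_1}_{n_1^*},\underbrace{a_2,\dots,a_2}_{n_2^*}).
\]
The main result of DK, announced in their introduction and stated in their Theorems 3.3, 3.6, 3.10 and 3.13, consists of sufficient conditions for
\begin{align}
[\bl]\succeq^{w}[\bmu]&\ \Rightarrow\ Y_{n^*:n^*}\le_{st}X_{n:n},\label{A}\\
[\bl]\succeq^{w}[\bmu]&\ \Rightarrow\ Y_{n^*:n^*}\le_{rh}X_{n:n},\label{B}\\
[\bl]\succeq_{w}[\bmu]&\ \Rightarrow\ X_{1:n}\le_{st}Y_{1:n^*},\label{C}\\
[\log\bl]\succeq_{w}[\log\bmu]&\ \Rightarrow\ X_{1:n}\le_{hr}Y_{1:n^*}.\label{D}
\end{align}
In each case the scales and the group sizes are suitably ordered. For \eqref{A} and \eqref{C}, the copulas are ordered, one generator is log-convex, and the baseline rates are ordered with one of them monotone. For \eqref{B} and \eqref{D}, there is a common baseline and a common log-concave generator, both subject to shape conditions.

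DK use three theorems for each implication. The first takes partial derivatives of the system's distribution function or rate, checks a Schur-convexity criterion on an ordered cone in three cases, and invokes the characterization of functions that preserve weak majorization. The second changes the group sizes. The third combines the other two.

In this paper, we use only two consequences of weak majorization: the inequality between the extreme entries and the inequality between the totals. A comparison of two chords shows that both survive suitable increasing maps, which may differ between the groups (Lemma \ref{chord}). Applying this first to the logarithms of the marginals and then to the generator gives \eqref{A} and \eqref{C}. In \eqref{B} and \eqref{D} the system's rate is a product of two factors, and the same lemma compares each factor, so the rate is never differentiated. No theorem on majorization is quoted.

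One exception is unavoidable. Under the hypotheses of DK, we prove \eqref{D} for every $n\ge3$, but it can fail when $n=n^*=2$ (Counterexample \ref{ce}). The separate results of DK on the star and Lorenz orders are not considered here.

Several of the ideas have precedents. For a single map, Lemma \ref{chord}(i) is a special case of the classical fact, going back to Tomi\'c and Weyl, that increasing convex functions preserve weak submajorization \citep[Theorem 5.A.2]{MOA}. Comparing chords is the usual way to prove Karamata's inequality. \cite{IG} and \citet[Theorem 2.1 and Proposition 3.3]{T26} pass majorization through convex or concave maps to compare dependent systems. The closest statement to \eqref{A} there is Proposition 3.7 of \cite{T26}, on log-convex generators and log-concave marginals. It has equal sample sizes and one marginal family in each sample, and it is proved with partial derivatives, as is Theorem 3.3 of \cite{AHO}. Our contribution is an elementary argument that handles two baselines, unequal sizes and the two rate orders together.

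Section 2 contains the definitions and three lemmas. Maxima are compared in Subsection 3.1 and minima in Subsection 3.2. Section 4 concludes.

Monotonicity is meant in the weak sense. Functions act on pairs coordinatewise, and sums over $i$ run over $i=1,2$.

\section{Basic notions}

Baseline distribution functions $F$ are absolutely continuous, with $F(0)=0$. We write $\bar F=1-F$ and $S=\{t:0<F(t)<1\}$, and take the density $f$ to vanish outside $S$. The hazard rate $r=f/\bar F$ and the reversed hazard rate $\tilde r=f/F$ are set to $\infty$ where their denominators vanish. Thus
\begin{equation}\label{cum}
-\log F(t)=\int_t^\infty\tilde r(s)\,ds,\qquad -\log\bar F(t)=\int_0^t r(s)\,ds .
\end{equation}
As in the examples of DK, shape conditions on a rate are required only on $S$. If $\tilde r$ is decreasing on $S$, or $r$ is increasing on $S$, the same is then true on $(0,\infty)$.

\begin{definition}
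For lifetimes $U$ and $V$, we write $U\le_{st}V$ if $F_U\ge F_V$, $U\le_{hr}V$ if $r_U\ge r_V$, and $U\le_{rh}V$ if $\tilde r_U\le\tilde r_V$, each on $(0,\infty)$.
\end{definition}

\begin{definition}
For vectors of equal length, $\boldsymbol x\succeq_w\boldsymbol y$ means that, for every $l$, the $l$ largest entries of $\boldsymbol x$ have a sum at least that of the $l$ largest entries of $\boldsymbol y$. Also, $\boldsymbol x\succeq^w\boldsymbol y$ means $-\boldsymbol x\succeq_w-\boldsymbol y$.
\end{definition}

Fix positive integers $n_1,n_2,n_1^*,n_2^*$ such that
\begin{equation}\label{sizes}
n=n_1+n_2\ \ge\ n^*=n_1^*+n_2^*\qquad\text{and}\qquad n_2\ge n_2^*.
\end{equation}
For real pairs, write $\ba\dom\bb$ if
\[
a_1\le a_2,\qquad b_1\le b_2\le a_2,\qquad \sum n_i^*b_i\le\sum n_i^*a_i .
\]
This relation is unchanged by a common shift or a common positive factor. Looking at the largest entry and at the total shows that, when $a_1\le a_2$ and $b_1\le b_2$,
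\begin{equation}\label{maj}
[\ba]\succeq_w[\bb]\ \Rightarrow\ \ba\dom\bb .
\end{equation}

\begin{lemma}\label{chord}
Let $\ba\dom\bb$, with all four entries in an interval $I$.
\begin{itemize}
\item[(i)] Let $g_1\le g_2$ be increasing real functions on $I$ such that
\begin{equation}\label{slopes}
\frac{g_1(s')-g_1(s)}{s'-s}\le\frac{g_2(t')-g_2(t)}{t'-t}\qquad\text{for } s<s'\le t<t'.
\end{equation}
Then $(g_1(a_1),g_2(a_2))\dom(g_1(b_1),g_2(b_2))$.
\item[(ii)] If $g\ge0$ is increasing and convex on $I$, then $\sum n_ig(a_i)\ge\sum n_i^*g(b_i)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Only the inequality between the totals needs proof. If $b_1\le a_1$, it holds term by term. Otherwise
\[
0<n_1^*(b_1-a_1)\le n_2^*(a_2-b_2),
\]
so $a_1<b_1\le b_2<a_2$. Multiplying by \eqref{slopes} at these four points gives
$n_1^*(g_1(b_1)-g_1(a_1))\le n_2^*(g_2(a_2)-g_2(b_2))$, as required.

(ii) We have $\sum n_ig(a_i)=n\,g(a_1)+n_2\,(g(a_2)-g(a_1))$, which is at least $\sum n_i^*g(a_i)$ by \eqref{sizes}. Now use (i) with $g_1=g_2=g$.
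\end{proof}

An Archimedean copula has the form $\psi(\phi(u_1)+\dots+\phi(u_d))$. Its generator $\psi$ is continuous and decreases from $\psi(0)=1$ to $\psi(\infty)=0$, and $\phi(u)=\inf\{w:\psi(w)\le u\}$. In dimension $d$ the generator is $d$-monotone; this is part of the definition in DK, and is necessary by \citet[Theorem 2.2]{MN}. We need only that $\psi$ is convex, and that $-\psi'$ is convex when $d\ge3$. A function $g$ is super-additive if $g(s+t)\ge g(s)+g(t)$.

The next lemma serves the usual stochastic order. Its last step reproves Lemma A.1 of \cite{LF}.

\begin{lemma}\label{st}
Let $\phi_2\circ\psi_1$ be super-additive, and let $\psi_1$ or $\psi_2$ be log-convex. If $\bu,\bv\in(0,1]^2$ and $-\log\bu\dom-\log\bv$, then
\[
\psi_1\Big(\sum n_i\phi_1(u_i)\Big)\le\psi_2\Big(\sum n_i^*\phi_2(v_i)\Big).
\]
\end{lemma}

\begin{proof}
Let $\psi$ be the log-convex generator. The function $g(t)=\phi(e^{-t})$ is the inverse of $-\log\psi$, an increasing concave bijection of $[0,\infty)$. So $g$ is nonnegative, increasing and convex, and Lemma \ref{chord}(ii) gives $\sum n_i\phi(u_i)\ge\sum n_i^*\phi(v_i)$. This proves the claim with $\psi$ on both sides.

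For any finite list of numbers $z_j\in(0,1]$, super-additivity gives $\phi_2\big(\psi_1(\sum_j\phi_1(z_j))\big)\ge\sum_j\phi_2(z_j)$, and hence $\psi_1(\sum_j\phi_1(z_j))\le\psi_2(\sum_j\phi_2(z_j))$. Use this on the right side if $\psi=\psi_1$, and on the left side if $\psi=\psi_2$.
\end{proof}

The last lemma is needed only for the rate orders. On the interval $J=\{w>0:\psi(w)>0\}$, put
\[
H=-\frac{\psi'}{\psi},\qquad Q=-\frac{1-\psi}{\psi'}.
\]
A hypothesis on $Q'$ includes the existence of this derivative. Both $H$ and $Q$ are positive. The function $Q$ is always increasing, because $1-\psi$ increases and $-\psi'$ decreases. The function $H$ is increasing when $\psi$ is log-concave.

\begin{lemma}\label{rate}
Let $\psi$ be log-concave, with $QQ'$ increasing. On an interval $I$, let $p,q\ge0$ be increasing, let $q$ be convex, and let $y:I\to J$ satisfy $y'=p\,Q(y)$. Put $k=q\,Q(y)$. If $\ba,\bb\in I^2$, $\ba\dom\bb$ and $\sum n_iy(a_i)\in J$, then $\sum n_i^*y(b_i)\in J$ and
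\begin{equation}\label{prod}
H\Big(\sum n_iy(a_i)\Big)\sum n_ik(a_i)\ \ge\ H\Big(\sum n_i^*y(b_i)\Big)\sum n_i^*k(b_i).
\end{equation}
\end{lemma}

\begin{proof}
The derivatives $y'=p\,Q(y)$ and $(Q\circ y)'=p\,(QQ')(y)$ are nonnegative and increasing. So $y$ and $Q\circ y$ are nonnegative, increasing and convex. The same holds for $k$, a product of two such functions. Apply Lemma \ref{chord}(ii) to $y$ and to $k$, and use that $H$ is positive and increasing.
\end{proof}

\section{Main Results}

All theorems in this section are stated under the following assumption.

\begin{assumption}\label{ass}
The group sizes satisfy \eqref{sizes}. For $i=1,2$, the $i$th group of $X_1,\dots,X_n$ has $n_i$ members with distribution function $F_i(\lambda_ix)$, and the $i$th group of $Y_1,\dots,Y_{n^*}$ has $n_i^*$ members with distribution function $F_i(\mu_ix)$, where $\lambda_i,\mu_i>0$. The generators $\psi_1$ and $\psi_2$ give the Archimedean copulas of the two samples in Subsection 3.1, and their survival copulas in Subsection 3.2.
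\end{assumption}

DK assume $n_1\le n_1^*\le n_2^*\le n_2$ and $(n_1,n_2)\succeq_w(n_1^*,n_2^*)$, which imply \eqref{sizes}. We impose no inequality between $n_1^*$ and $n_2^*$. Hence their equal-size statements (Theorems 3.1, 3.4, 3.8 and, for $n\ge3$, 3.11) are also included: take $n_i=n_i^*$ and, if necessary, exchange the labels of the groups.

\subsection{Orderings between the largest order statistics}

We begin with \eqref{A}, which is Theorem 3.3 of DK.

\begin{theorem}\label{t1}
Let $\lambda_1\ge\lambda_2$ and $\mu_1\ge\mu_2$. Suppose that $\phi_2\circ\psi_1$ is super-additive, $\psi_1$ or $\psi_2$ is log-convex, $\tilde r_1\le\tilde r_2$, and $\tilde r_1$ or $\tilde r_2$ is decreasing. Then
\[
[\bl]\succeq^w[\bmu]\ \Rightarrow\ Y_{n^*:n^*}\le_{st}X_{n:n}.
\]
\end{theorem}

\begin{proof}
It suffices to consider $x$ with $F_{X_{n:n}}(x)>0$, so that $F_2(\lambda_2x)>0$. On $I=(-\infty,-\lambda_2x]$ put $g_i(s)=-\log F_i(-s)$. By \eqref{cum}, these functions are finite and increasing, $g_1\le g_2$, and the chord slopes of $g_i$ are averages of $\tilde r_i(-s)$. Whichever rate is decreasing, $\tilde r_1(-s)\le\tilde r_2(-t)$ for $s\le t$. Thus \eqref{slopes} holds.

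By \eqref{maj}, $-x\bl\dom-x\bmu$. Lemma \ref{chord}(i) turns this into $-\log\bu\dom-\log\bv$, where $u_i=F_i(\lambda_ix)$ and $v_i=F_i(\mu_ix)$. The conclusion of Lemma \ref{st} is then $F_{X_{n:n}}(x)\le F_{Y_{n^*:n^*}}(x)$.
\end{proof}

\begin{example}
Let $F_1(t)=1-e^{-t}$ and $F_2=F_1^2$, so that $\tilde r_2(t)=2\tilde r_1(t)=2/(e^t-1)$. Let $\psi_j(w)=\exp(-w^{1/\theta_j})$ with $1\le\theta_1\le\theta_2$. These generators are log-convex, and $\phi_2(\psi_1(w))=w^{\theta_2/\theta_1}$ is super-additive. For $\bl=(5,1)$, $\bmu=(4,3)$, $(n_1,n_2)=(2,2)$ and $(n_1^*,n_2^*)=(2,1)$, Theorem \ref{t1} gives $Y_{3:3}\le_{st}X_{4:4}$. Theorem 3.3 of DK excludes this case, since $n_1^*>n_2^*$.
\end{example}

Next comes \eqref{B}, which is Theorem 3.6 of DK. Their function $\frac{1-\psi}{\psi'}\big[\frac{1-\psi}{\psi'}\big]'$ is our $QQ'$.

\begin{theorem}\label{t2}
Let $\lambda_1\ge\lambda_2$, $\mu_1\ge\mu_2$, $F_1=F_2=F$ and $\psi_1=\psi_2=\psi$. Suppose that $\psi$ is log-concave, $QQ'$ is increasing, and $tr(t)$ is decreasing and convex on $S$. Then
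\[
[\bl]\succeq^w[\bmu]\ \Rightarrow\ Y_{n^*:n^*}\le_{rh}X_{n:n}.
\]
\end{theorem}

\begin{proof}
The rate $r$ is decreasing on $S$, and its integral diverges at $\sup S$ by \eqref{cum}. Hence $\sup S=\infty$. On $I=-S$ put
\[
y(s)=\phi(F(-s)),\qquad p(s)=r(-s),\qquad q(s)=-s\,r(-s).
\]
Then $p,q\ge0$ are increasing and $q$ is convex. Differentiating $\psi(y(s))=F(-s)$ gives $y'=p\,Q(y)$.

It suffices to consider $x$ with $F_{X_{n:n}}(x)>0$. The pairs $\ba=-x\bl$ and $\bb=-x\bmu$ then lie in $I^2$, and $\ba\dom\bb$ by \eqref{maj}. Since $F_{X_{n:n}}(x)=\psi(\sum n_iy(-\lambda_ix))$, the left side of \eqref{prod} is $x\,\tilde r_{X_{n:n}}(x)$. Likewise, the right side is $x\,\tilde r_{Y_{n^*:n^*}}(x)$. Lemma \ref{rate} completes the proof.
\end{proof}

\subsection{Orderings between the smallest order statistics}

Here the generators describe the survival copulas of both samples, as they do in the proofs of DK. The first result is \eqref{C}, their Theorem 3.10.

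\begin{theorem}\label{t3}
Let $\lambda_1\le\lambda_2$ and $\mu_1\le\mu_2$. Suppose that $\phi_2\circ\psi_1$ is super-additive, $\psi_1$ or $\psi_2$ is log-convex, $r_1\le r_2$, and $r_1$ or $r_2$ is increasing. Then
\[
[\bl]\succeq_w[\bmu]\ \Rightarrow\ X_{1:n}\le_{st}Y_{1:n^*}.
\]
\end{theorem}

\begin{proof}
Consider $x>0$ with $\bar F_{X_{1:n}}(x)>0$, and put $g_i=-\log\bar F_i$ on $I=(0,\lambda_2x]$. By \eqref{cum}, these functions are finite and increasing, with $g_1\le g_2$. They satisfy \eqref{slopes}, because $r_1(s)\le r_2(t)$ for $s\le t$. Lemma \ref{chord}(i) turns $x\bl\dom x\bmu$ into $-\log\bu\dom-\log\bv$, where $u_i=\bar F_i(\lambda_ix)$ and $v_i=\bar F_i(\mu_ix)$. Lemma \ref{st} gives $\bar F_{X_{1:n}}(x)\le\bar F_{Y_{1:n^*}}(x)$.
\end{proof}

For \eqref{D}, Theorem 3.13 of DK assumes that $\big[\frac{1-\psi}{\psi'}\big]'\big/\frac{\psi}{\psi'}$, which is our $HQ'$, is increasing. Case (b) below therefore contains that theorem for all $n\ge3$. Their further assumption that $r$ is increasing is not needed.

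\begin{theorem}\label{t4}
Let $\lambda_1\le\lambda_2$, $\mu_1\le\mu_2$, $F_1=F_2=F$ and $\psi_1=\psi_2=\psi$. Suppose that $\psi$ is log-concave, $t\tilde r(t)$ is increasing and convex on $S$, and either
\begin{itemize}
\item[(a)] $QQ'$ is increasing, or
\item[(b)] $HQ'$ is increasing and $n\ge3$.
\end{itemize}
Then
\[
[\log\bl]\succeq_w[\log\bmu]\ \Rightarrow\ X_{1:n}\le_{hr}Y_{1:n^*}.
\]
\end{theorem}

\begin{proof}
Assume (a). If $\inf S$ were positive, $\tilde r$ would be bounded just to its right, contrary to \eqref{cum}. Hence $\inf S=0$. On $I=\log S$ put
\[
y(s)=\phi(\bar F(e^s)),\qquad p(s)=q(s)=e^s\tilde r(e^s).
\]
Then $p$ is nonnegative, increasing and convex. Differentiating $\psi(y(s))=\bar F(e^s)$ gives $y'=p\,Q(y)$.

Consider $x>0$ with $\bar F_{X_{1:n}}(x)>0$. The pairs $\ba=\log(x\bl)$ and $\bb=\log(x\bmu)$ lie in $I^2$, and $\ba\dom\bb$ by \eqref{maj}. Since $\bar F_{X_{1:n}}(x)=\psi(\sum n_iy(\log(\lambda_ix)))$, the left side of \eqref{prod} is $x\,r_{X_{1:n}}(x)$. The right side is $x\,r_{Y_{1:n^*}}(x)$, and Lemma \ref{rate} applies.

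It remains to show that (b) implies (a). For $n\ge3$ the function $-\psi'$ is convex, so it lies above its tangents. For $w\in J$ and $t>0$, this gives
\[
\psi(w)\ge\int_0^t-\psi'(w+s)\,ds\ge-\psi'(w)\,t-\tfrac12\psi''(w)\,t^2 .
\]
Taking $t=-2\psi(w)/\psi'(w)$ yields $(\psi')^2\le2\psi\psi''$, which says that $\psi/(\psi')^2$ is increasing. Therefore
\[
QQ'=HQ'\cdot(1-\psi)\cdot\frac{\psi}{(\psi')^2}
\]
is a product of nonnegative increasing functions.
\end{proof}

The restriction $n\ge3$ in (b) cannot be removed. The following example meets every hypothesis of Theorems 3.11 and 3.13 of DK and violates their conclusion. It plays no part in the proofs above.

\begin{counterexample}\label{ce}
Let all four group sizes be $1$, and let $F(t)=t$ on $(0,1)$. Then $r$ is increasing and $t\tilde r(t)=1$. Take $\bl=(0.7605,\,0.8)$ and $\bmu=(0.78,\,0.78)$. Since $\lambda_1\lambda_2=\mu_1\mu_2$, we have $[\log\bl]\succeq_w[\log\bmu]$.

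Define $\omega$ on $[0,1]$ by $\omega(0)=0$, with $\omega'$ the piecewise linear function through
$(0,\frac{20}3)$, $(\frac1{10},\frac{20}3)$, $(\frac15,0)$ and $(1,\frac85)$. Thus $\omega$ is increasing, it is concave on $[0,\frac15]$, and
\[
\omega(u)=\tfrac{20}{3}u\ \text{ on }[0,\tfrac1{10}],\qquad
\omega(u)=1+(u-\tfrac15)^2\ \text{ on }[\tfrac15,1].
\]
Put $\phi(u)=\int_u^1dv/\omega(v)$ and $\psi=\phi^{-1}$. Then $\psi'=-\omega(\psi)$ and $\psi''=(\omega\omega')(\psi)\ge0$, so $\psi$ generates a bivariate copula. At $w=\phi(u)$,
\[
H=\frac{\omega(u)}u,\qquad HQ'=\frac{N(u)}u,\qquad\text{where } N=\omega+(1-u)\omega'.
\]
Both ratios decrease in $u$. On $(0,\frac15]$ this follows from the concavity of $\omega$ and from $N'=(1-u)\omega''\le0$. On $[\frac15,1]$ it follows from $u\omega'-\omega=u^2-\frac{26}{25}<0$ and $uN'=2u(1-u)<1\le N$. So $\psi$ is log-concave and $HQ'$ is increasing in $w$.

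We evaluate the two hazard rates at $x=1$, where they are the two sides of \eqref{prod}. Since $\frac23\le\omega\le2$ on $[\frac1{10},1]$,
\[
\phi(\tfrac1{10})-\phi(\tfrac14)\le\tfrac9{40}<\tfrac38\le\phi(\tfrac14).
\]
All four scales exceed $\frac34$, so both arguments of $H$ exceed $2\phi(\frac14)>\phi(\frac1{10})$. There $H=\frac{20}3$. A component of scale $t$ contributes $t/\omega(1-t)$ to the second factor. Hence
\[
\tfrac3{20}\,r_{X_{1:2}}(1)=0.8+\frac{0.7605}{1.00156025}<1.55932<\frac{1.56}{1.0004}=\tfrac3{20}\,r_{Y_{1:2}}(1).
\]
Both rates are continuous near $1$, so $X_{1:2}\nleq_{hr}Y_{1:2}$.
\end{counterexample}

\section{Concluding remarks}

With two groups of components, the comparisons \eqref{A}--\eqref{D} use weak majorization only through the extreme entry and the total, and Lemma \ref{chord} carries these two inequalities from the scales to the system. Under the hypotheses of DK, this proves \eqref{A}, \eqref{B} and \eqref{C} for all their sample sizes, and \eqref{D} for $n\ge3$. For $n=2$, \eqref{D} fails under those hypotheses. It holds when $HQ'$ is replaced by $QQ'$, the function that DK already use for the reversed hazard rate order.

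\end{document}
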